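\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{asmp}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\pmax}{\overline{p}}
\DeclareMathOperator{\col}{col}

\title{A Short Proof of Robust Distributed Sub-Optimal Coordination\\
without Steady-State Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Namba's theorem on distributed sub-optimal
coordination. The theorem concerns linear agents on a connected undirected
graph, with incrementally sector-bounded input nonlinearities and strongly
convex objectives having Lipschitz gradients. If the gain of Namba's protocol
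satisfies two matrix-inequality conditions and its consensus integrators start
with zero sum, then the agents approach a ball around the optimizer whose
radius is independent of the initial state. Our proof needs no steady state,
no optimality lemma and no input-to-state stability theorem. It bounds the
eventual distance from any point of the invariant subspace by the size of the
vector field at that point, and the theorem follows by choosing the origin.
Another choice gives Namba's explicit tolerance. Under the same hypotheses, a
third choice gives exact convergence when the nonlinearities do not depend on
time.
\end{abstract}

\section{Introduction}
In continuous-time \emph{distributed optimization}, agents minimize a sum of
private objective functions by exchanging information with their neighbors
\cite{WangElia,Kia}. In \emph{distributed optimal coordination}, the decision
variables are the states of physical systems, so the algorithm must act through
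their actuators. Namba \cite{Namba} considered linear agents whose actuators
are uncertain, nonlinear and time-varying. The main result of that paper,
\cite[Theorem~1]{Namba}, gives matrix inequalities under which a dynamic
protocol brings all agents to a neighborhood of the optimizer.

The proof in \cite{Namba} is built around the steady state of a nominal linear
actuator model. The existence of that state is inferred from Hurwitz stability
(Remark~3 there), and a lemma identifies it with the optimizer. The closed loop
is then rewritten as an error system driven by a fictitious input. Finally, a
Lyapunov estimate is passed to an input-to-state stability (ISS) theorem
\cite[Theorem~4.19]{Khalil}, and the fictitious input is bounded.

\paragraph{Contribution:}
We observe that the center of the Lyapunov function need not be a steady state.
Any point at which the consensus integrators sum to zero will do, and the
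origin is such a point. This has the following consequences, all under the
hypotheses of \cite[Theorem~1]{Namba}.
\begin{itemize}
\item The theorem follows by summing the matrix inequalities and integrating
one scalar linear differential inequality (Theorem~\ref{thm:main}). The
existence and optimality of a steady state, the error system and the ISS
theorem are not needed.
\item Nothing is lost quantitatively. Substituting one explicit point gives
the tolerance derived inside the original proof (Corollary~\ref{cor:tol}).
\item If the input nonlinearities are also time-invariant, the agents converge
exponentially to the optimizer itself (Corollary~\ref{cor:exact}).
\end{itemize}
The proof of the theorem uses neither corollary, and no result of \cite{Namba}
is assumed.

\paragraph{Comparison with Existing Results:}
The only earlier proof of the theorem known to us is the one in \cite{Namba}.
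We keep its sector transformations, its diagonalization of the Laplacian and
its quadratic form, which are built into the hypotheses.

The two principles behind our argument are classical. Matrix inequalities for
incremental stability of Lur'e systems go back to Yakubovich \cite{Yakubovich};
see Giaccagli et al.\ \cite{Giaccagli} and Davydov and Bullo
\cite[Theorem~1]{Davydov} for recent versions. The idea of deducing ultimate
boundedness from an incremental inequality and a bound on the vector field at a
single point is due to Demidovich; see Pavlov et al.\ \cite{Pavlov}. In
distributed optimization, zero-sum integrators appear in Kia et al.\
\cite{Kia}, and contraction on an invariant subspace in Gokhale et al.\
\cite{Gokhale}. Corollary~\ref{cor:exact} is an instance of the known principle
that contraction with integral action gives exact regulation \cite{Giaccagli}.
Our contribution is the shorter route to Namba's theorem that these ideas
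provide. We prove directly what we use of them.

\paragraph{Notations:}
We write $\col(\cdot)$ for vertical stacking, $[y]_j$ for the $j$-th entry of
$y$, and $\one$ for the vector of $N$ ones. A variable without its agent index
is the stack over all agents, as in $x=\col(x_1,\dots,x_N)$. The norm
$\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

\section{Problem Formulation}
This section and the next recall the setting of \cite{Namba}, with the same
numbering of assumptions.

\subsection{Multi-Agent Systems}
Agent $i$ has state $x_i\in\R^n$, input $u_i\in\R^m$ and dynamics
\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+B_0\phi_i(u_i,t),\qquad i=1,\dots,N.
\end{equation}
\begin{asmp}\label{as:rank}
$B_0$ has rank $n$, and $(A,B_0)$ is stabilizable.
\end{asmp}
\begin{asmp}\label{as:sector}
There are constants $\alpha\le\beta$, with $\beta>0$, such that
$[\phi_i(y,t)-\phi_i(y',t)]_j$ lies between $\alpha[y-y']_j$ and
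$\beta[y-y']_j$ for all $i,j,y,y'$ and $t\ge0$. Also, $\phi_i(0,t)=0$.
\end{asmp}
As usual, $\phi_i$ is taken to be measurable in $t$, and differential relations
hold for almost every $t$. Put
\[
B:=\beta B_0,\qquad \gamma:=\frac{\beta-\alpha}{\beta},\qquad
\phi_i'(y,t):=y-\frac1\beta\phi_i(y,t),
\]
where the prime is a label, not a derivative. Each entry of
$w:=\phi_i'(y,t)-\phi_i'(y',t)$ lies between $0$ and the corresponding entry of
$\gamma(y-y')$. Hence
\begin{equation}\label{eq:sec-w}
w\T\bigl(w-\gamma(y-y')\bigr)\le0 .
\end{equation}

\subsection{Local Objective Function}
\begin{asmp}\label{as:private}
Agent $i$ knows its own objective $f_i:\R^n\to\R$ and no other.
\end{asmp}
\begin{asmp}\label{as:convex}
Each $f_i$ is strongly convex and has a globally Lipschitz gradient.
\end{asmp}
Fix $0<\mu\le\ell$ such that, for all $i,y,y'$,
\[
\mu\|y-y'\|^2\le(\nabla f_i(y)-\nabla f_i(y'))\T(y-y')\le\ell\|y-y'\|^2 .
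\]
Put $\psi_i(y):=y-\nabla f_i(y)/\ell$ and $\mu':=(\ell-\mu)/\ell$. Then
$g:=\psi_i(y)-\psi_i(y')$ satisfies
\begin{equation}\label{eq:sec-g}
g\T\bigl(g-\mu'(y-y')\bigr)\le0 .
\end{equation}
This is the standard co-coercivity inequality
\cite[Theorem~2.1.5]{Nesterov}, which \cite{Namba} also uses.\footnote{Here is
the textbook argument. Let $h(y):=\|y\|^2/2-f_i(y)/\ell$ and
$D(y,y'):=h(y)-h(y')-\psi_i(y')\T(y-y')$. Integration along a segment gives
$0\le D(y,y')\le\mu'\|y-y'\|^2/2$. For $c>\mu'$,
\[
0\le D(y-g/c,y')=D(y-g/c,y)+D(y,y')-\|g\|^2/c\le D(y,y')-\|g\|^2/(2c).
\]
Adding the same inequality with $y$ and $y'$ exchanged gives
$\|g\|^2\le c\,g\T(y-y')$. Let $c\downarrow\mu'$.}

\subsection{Robust Distributed Sub-optimal Coordination}
Let $x^\star$ be the minimizer of $\sum_i f_i$, which exists and is unique by
strong convexity.
\begin{pb}\label{pb}
Find a distributed protocol for which there is a constant $\epsilon$,
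independent of the initial state, such that
\[
\limsup_{t\to\infty}\|x(t)-\one\otimes x^\star\|\le\epsilon .
\]
\end{pb}

\section{Local Protocol with Communication}
\subsection{Information Exchange Model}
The agents communicate over an undirected graph with positive edge weights and
Laplacian $L=(L_{ij})$.
\begin{asmp}\label{as:graph}
The graph is fixed and connected.
\end{asmp}
The eigenvalues of $L$ are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Choose
an orthogonal matrix $U$ whose $k$-th column is an eigenvector for $\lambda_k$,
the first column being $\one/\sqrt N$. For a stacked vector $y$, we call
$\hat y_k:=\sum_iU_{ik}y_i$ its $k$-th \emph{mode}. Orthogonality gives
\begin{equation}\label{eq:parseval}
\sum_k\hat y_k\T\hat r_k=\sum_i y_i\T r_i
\end{equation}
for any two stacked vectors $y,r$ of the same size.

\subsection{Distributed Dynamic Protocol}
The protocol of \cite{Namba} has states $v_i,\zeta_i,\eta_i\in\R^n$ and a gain
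$K=[K_1\ K_2\ K_3\ K_4]\in\R^{m\times4n}$. With
$z_i:=\col(x_i,v_i,\zeta_i,\eta_i)$, it reads
\begin{equation}\label{eq:protocol}
\begin{aligned}
u_i&=Kz_i, &\qquad \dot\zeta_i&=-\textstyle\sum_jL_{ij}x_j+v_i-\nabla f_i(x_i),\\
\dot v_i&=-\textstyle\sum_jL_{ij}x_j, & \dot\eta_i&=x_i-\zeta_i .
\end{aligned}
\end{equation}
Each agent uses only its own objective and variables, together with the states
of its neighbors.
\begin{asmp}\label{as:init}
The initial state lies in the subspace
$\mathcal S:=\{z\in\R^{4nN}:\sum_iv_i=0\}$.
\end{asmp}

\section{Convergence and Optimality Analysis}
\subsection{Convergence Analysis}
Together, \eqref{eq:agent} and \eqref{eq:protocol} form the system
$\dot z=F(z,t)$ with
\begin{equation}\label{eq:F}
F_i(z,t):=Hz_i-\sum_jL_{ij}Ez_j-Gq_i(z_i,t),\qquad
q_i(z_i,t):=\begin{bmatrix}\phi_i'(Kz_i,t)\\ \psi_i(x_i)\end{bmatrix},
\end{equation}
where
\[
H:=\begin{bmatrix}
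A+BK_1&BK_2&BK_3&BK_4\\ 0&0&0&0\\ -\ell I&I&0&0\\ I&0&-I&0
\end{bmatrix},\quad
E:=\begin{bmatrix}0&0&0&0\\ I&0&0&0\\ I&0&0&0\\ 0&0&0&0\end{bmatrix},\quad
G:=\begin{bmatrix}B&0\\ 0&0\\ 0&-\ell I\\ 0&0\end{bmatrix}.
\]
The field $F$ is globally Lipschitz in $z$, uniformly in $t$, and
\begin{equation}\label{eq:F0}
F_i(0,t)=\col(0,0,-\nabla f_i(0),0).
\end{equation}
Solutions therefore exist for all $t\ge0$. Since $\one\T L=0$, the values of
$F$ lie in $\mathcal S$, so solutions that start in $\mathcal S$ stay there.

To state the gain condition, let
\[
C:=\begin{bmatrix}\gamma K_1&\gamma K_2&\gamma K_3&\gamma K_4\\
\mu'I&0&0&0\end{bmatrix},\qquad H_k:=H-\lambda_kE .
\]
Let $\check H,\check G,\check C$ be $H,G,C$ with the $v$-coordinate removed.
That is, delete the second block row of $H$ and $G$, and the second block
column of $H$ and $C$. The condition is that there are symmetric positive
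definite $P\in\R^{4n\times4n}$ and $\check P\in\R^{3n\times3n}$ with
\begin{align}
\begin{bmatrix}H_k\T P+PH_k&C\T-PG\\ C-G\T P&-2I\end{bmatrix}&\prec0,
\qquad k=2,\dots,N,\label{eq:LMI1}\\
\begin{bmatrix}\check H\T\check P+\check P\check H&\check C\T-\check P\check G\\
\check C-\check G\T\check P&-2I\end{bmatrix}&\prec0.\label{eq:LMI2}
\end{align}
These are exactly (20) and (21) of \cite{Namba}. In the notation used there,
$H_k=\mathcal A_k+\mathcal B'K$, $G=[\mathcal B'\ \mathcal L']$,
$C=\mathcal K'$, $\check H=\mathcal A_1+\mathcal B_1\check K$,
$\check G=[\mathcal B_1\ \mathcal L_1]$ and $\check C=\check{\mathcal K}$.

Fix any $\rho>0$ such that these matrices remain negative semidefinite when
$\rho I$ is added to their upper left blocks. Let $\pmin$ and $\pmax$ be the
smallest and the largest of all the eigenvalues of $P$ and $\check P$, and set
\[
\kappa:=\frac{2\pmax}{\rho}\sqrt{\pmax/\pmin}.
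\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:rank}--\ref{as:init} hold, and let
$P,\check P\succ0$ satisfy \eqref{eq:LMI1}--\eqref{eq:LMI2}. Then, for every
point $\bar z\in\mathcal S$,
\begin{equation}\label{eq:main}
\limsup_{t\to\infty}\|z(t)-\bar z\|\le\kappa\,\sup_{t\ge0}\|F(\bar z,t)\| .
\end{equation}
In particular, the protocol \eqref{eq:protocol} solves Problem~\ref{pb}.
\end{theorem}

\begin{proof}
Let $P_k:=P$ for $k\ge2$, and let $P_1$ be $\check P$ with a zero block row and
column inserted in the $v$-position. On $\mathcal S$ define
$\langle y,r\rangle:=\sum_k\hat y_k\T P_k\hat r_k$. For $y\in\mathcal S$ the
$v$-block of $\hat y_1$ vanishes, so \eqref{eq:parseval} gives
$\pmin\|y\|^2\le\langle y,y\rangle\le\pmax\|y\|^2$.

For $z\in\mathcal S$, put $e:=z-\bar z$ and
$\delta_i:=q_i(z_i,t)-q_i(\bar z_i,t)$. By \eqref{eq:F}, the $k$-th mode of
$F(z,t)-F(\bar z,t)$ is $H_k\hat e_k-G\hat\delta_k$. Evaluating
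\eqref{eq:LMI1}, with its margin $\rho$, at $\col(\hat e_k,\hat\delta_k)$ gives
\[
2\hat e_k\T P_k(H_k\hat e_k-G\hat\delta_k)
\le-\rho\|\hat e_k\|^2+2\hat\delta_k\T(\hat\delta_k-C\hat e_k)
\]
for $k\ge2$. For $k=1$ the same inequality follows from \eqref{eq:LMI2},
because $H_1=H$ and the $v$-block of $\hat e_1$ vanishes. Sum over $k$, and use
\eqref{eq:parseval} and then \eqref{eq:sec-w}--\eqref{eq:sec-g}:
\begin{equation}\label{eq:key}
2\langle e,F(z,t)-F(\bar z,t)\rangle
\le-\rho\|e\|^2+2\sum_i\delta_i\T(\delta_i-Ce_i)\le-\rho\|e\|^2 .
\end{equation}
Let $d:=\sup_t\|F(\bar z,t)\|$. Along a solution, $V:=\langle e,e\rangle$
therefore satisfies
\[
\dot V\le-\rho\|e\|^2+2\pmax d\|e\|
\le-\frac\rho2\|e\|^2+\frac{2\pmax^2d^2}{\rho}
\le-\frac{\rho}{2\pmax}V+\frac{2\pmax^2d^2}{\rho}.
\]
Integrating, we obtain
\begin{equation}\label{eq:transient}
\pmin\|e(t)\|^2\le V(t)\le V(0)\exp\Bigl(-\frac{\rho t}{2\pmax}\Bigr)
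+\frac{4\pmax^3d^2}{\rho^2},
\end{equation}
which proves \eqref{eq:main}. Now take $\bar z=0$. By \eqref{eq:F0} and the
triangle inequality, Problem~\ref{pb} is solved with
$\epsilon=\kappa\bigl(\sum_i\|\nabla f_i(0)\|^2\bigr)^{1/2}+\sqrt N\|x^\star\|$.
\end{proof}

\begin{remark}
The last sentence of Theorem~\ref{thm:main} is the full statement of
\cite[Theorem~1]{Namba}. The proof did not use Assumption~\ref{as:rank}. Nor
did it use the optimality of $x^\star$, since Problem~\ref{pb} asks only for an
ultimate bound that is common to all solutions.
\end{remark}

\subsection{Optimality Analysis}
Optimality enters when one wants a small tolerance. It is then enough to
substitute a better point into \eqref{eq:main}.

\begin{corollary}\label{cor:tol}
Under the hypotheses of Theorem~\ref{thm:main}, the matrix $BK_4$ is
invertible and $\gamma<1$. Define
\begin{gather*}
\bar\eta_i:=-(BK_4)^{-1}\bigl[(A+BK_1+BK_3)x^\star+BK_2\nabla f_i(x^\star)\bigr],\\
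\bar z_i:=\col(x^\star,\nabla f_i(x^\star),x^\star,\bar\eta_i),\qquad
\bar u_i:=K\bar z_i .
\end{gather*}
Then
\begin{equation}\label{eq:tol}
\limsup_{t\to\infty}\|x(t)-\one\otimes x^\star\|
\le\limsup_{t\to\infty}\|z(t)-\bar z\|\le\gamma\kappa\|B\|\|\bar u\| .
\end{equation}
\end{corollary}

\begin{proof}
Let $y\in\R^n\setminus\{0\}$ and $w\in\R^m$ satisfy $Bw=BK_4y$. Then
$\check H\col(0,0,y)=\check G\col(w,0)$, so evaluating \eqref{eq:LMI2} at
$\col(0,0,y,w,0)$ gives $w\T(\gamma K_4y-w)<0$. Thus $w=0$ is impossible, which
shows that the square matrix $BK_4$ has trivial kernel. The choice $w=K_4y$
gives $\gamma<1$.

Since $\sum_i\nabla f_i(x^\star)=0$, we have $\bar z\in\mathcal S$. The
definition of $\bar\eta_i$ says that $Ax^\star+B\bar u_i=0$. Hence
$F_i(\bar z,t)=\col(-B\phi_i'(\bar u_i,t),0,0,0)$. By \eqref{eq:sec-w} and
$\phi_i'(0,t)=0$, its norm is at most $\gamma\|B\|\|\bar u_i\|$. Now apply
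\eqref{eq:main}.
\end{proof}

\begin{remark}
The reference point of \cite{Namba} is an equilibrium in $\mathcal S$ for the
linear actuator $\phi_i(y,t)=\beta y$. The point $\bar z$ above is such an
equilibrium, and \eqref{eq:key} allows only one. So $\bar u$ is the same vector
as in \cite{Namba}, and the tolerance in equation~(36) there is
$\kappa\|B\|\|\bar u\|$. Since $\gamma<1$, it follows from \eqref{eq:tol}. The
factor $\gamma$ also occurs in the original proof, but is not kept in its final
formula.
\end{remark}

\begin{corollary}\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that no $\phi_i$
depends on $t$. Then $x(t)\to\one\otimes x^\star$ exponentially.
\end{corollary}

\begin{proof}
Give $\mathcal S$ the norm induced by $\langle\cdot,\cdot\rangle$, and let $c$
be a Lipschitz constant of $F$ in this norm. By \eqref{eq:key}, the map
$z\mapsto z+sF(z)$ of $\mathcal S$ into itself multiplies squared distances by
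at most $1-s\rho/\pmax+s^2c^2$. This is less than $1$ for small $s>0$, so
Banach's fixed point theorem gives $\bar z\in\mathcal S$ with $F(\bar z)=0$.

The $v$-equations and connectedness force all $\bar x_i$ to equal one vector
$y$. Summing the $\zeta$-equations gives
$\sum_i\nabla f_i(y)=\sum_i\bar v_i=0$, so $y=x^\star$. The claim follows from
\eqref{eq:transient} with $d=0$.
\end{proof}

\section{Numerical Example}
The effect of the choice of $\bar z$ can be computed by hand in the example of
\cite[Section~5]{Namba}. There $N=5$, $\beta=1$, $\gamma=0.5$, and
\[
A=\begin{bmatrix}0.2&0.6\\-0.6&0\end{bmatrix},\quad
B=\begin{bmatrix}1&5\\2&3\end{bmatrix},\quad
\phi_i(y,t)=(0.8+0.2\sin2t)\,y,\quad
x^\star=\begin{bmatrix}-0.5\\0.5\end{bmatrix}.
\]
Take any gain that satisfies \eqref{eq:LMI1}--\eqref{eq:LMI2}. Feasibility is
reported in \cite{Namba}, and we have not recomputed it.

We have $Ax^\star=\col(0.2,0.3)$, $\bar u_i=-\col(9,1)/70$ and
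$\|B\|\approx6.14$. The tolerance $\kappa\|B\|\|\bar u\|$ is thus about
$1.78\kappa$, and \eqref{eq:tol} gives about $0.89\kappa$.

Since $BK_4$ is invertible, we may instead choose $\bar\eta_i$ so that
$Ax^\star+0.8BK\bar z_i=0$. The only nonzero block of $F_i(\bar z,t)$ is then
$-\frac14(\sin2t)Ax^\star$. With the same $\kappa$, \eqref{eq:main} now gives
the tolerance $\frac14\sqrt{0.65}\,\kappa\approx0.20\kappa$.

\section{Concluding Remarks}
Namba's matrix inequalities imply the incremental inequality \eqref{eq:key} on
the zero-sum subspace. From it, the value of the vector field at the origin
already proves the coordination theorem. The original tolerance, and exact
convergence for time-invariant actuators, come from the same estimate at two
other points. We have left the gain condition and the constant $\kappa$
unchanged, so any conservatism in them remains.

\end{document}
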